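# Binary Independent Component Analysis with Arbitrary OR Mixtures in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Binary independent component analysis with OR mixtures (bICA) asks for the hidden independent sources behind binary observations, each of which is a disjunction of sources. The model is identifiable for every mixing matrix, but the original inference algorithm takes exponential time, and later polynomial-time algorithms restrict the matrix. In this paper, we show that no restriction on the matrix is needed when activity is sparse. Suppose there are at most $N$ sources, each is active with probability at least $1/N$, and each observable is on with probability $O(1/\log N)$. Then the mixing matrix can be recovered exactly, and the source probabilities to any accuracy, in polynomial time. The probabilities may be arbitrary real numbers. The proof combines an unbiased estimator that isolates one source under correlated interference with a least squares iteration that converges from a coarse initial guess.

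**Index Terms:** Independent component analysis, Boolean mixtures, latent variable models, population recovery.

## I. Introduction

Independent component analysis seeks independent sources that explain a multivariate signal. Nguyen and Zheng [1] studied the Boolean model

$$x_i=\bigvee_{j=1}^n (g_{ij}\wedge y_j),\qquad i=1,\dots,m,$$

where the $y_j$ are hidden independent bits with $\Pr(y_j=1)=p_j$. The goal is to infer the binary matrix $G=(g_{ij})$ and the $p_j$ from independent realizations of $x$. A zero column is invisible and equal columns can be merged, so we take the columns to be nonzero and distinct.

It is shown in [1] that the model is identifiable, even with many more sources than observables. Two difficulties are pointed out there. The inference algorithm takes time of order $m2^m$, and the identification formulas depend on $\Pr(x=0)$, which may be too small to estimate. Our main result removes both difficulties when the observables are rarely on.

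**Theorem 1.** *For every $\kappa>0$ there are constants $N_0,C$ and a randomized algorithm with the following property. Let $N\ge N_0$ and $0<\varepsilon<1$ be given, and suppose that*

$$n\le N,\qquad p_j\ge \frac1N\ \text{ for all } j,\qquad \Pr(x_i=1)\le\frac{\kappa}{\log_2N}\ \text{ for all } i .$$

*With probability at least $0.99$, the algorithm returns $G$ up to column order, and every $p_j$ to within $\varepsilon$. It uses at most $(mN/\varepsilon)^C$ samples and time.*

The columns may be nested or nearly equal, and may have any weight and any rank. A typical observation may mix on the order of $m/\log N$ active sources, so $\Pr(x=0)$ can be as small as $e^{-\Theta(m/\log N)}$. Real arithmetic and draws from elementary distributions are counted at unit cost.

We make three contributions. First, we construct an unbiased estimator that identifies one source when other sources, with known statistics, are superimposed on it. Second, we remove the need to know these statistics, by proving that a fixed linearization of the model is accurate in a neighborhood of radius $\Theta(1/\log N)$. Third, we show that some bound on the activity of the observables is necessary. We do not obtain polynomial time when the observables are on with constant probability.

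Section II reviews related work. Section III establishes properties of OR mixtures. Section IV constructs the estimator, and Section V proves Theorem 1. Section VI gives the lower bound, and Section VII concludes.

## II. Related Work

In [1], a model on $h$ observables is computed from two models on $h-1$ observables, one for all the data and one for the data with $x_h=0$. We keep this identity. We replace the two recursive calls, which cause the exponential cost, by a polynomial-time procedure.

Several algorithms apply to noisy-OR networks, a more general model in which edges can fail. Kearns and Mansour [2] also add one observable at a time. They assume equal source probabilities, and their running time is exponential in the fan-in. Halpern and Sontag [3] assume that the graph is given. Jernite *et al.* [4] require it to be quartet-learnable. Arora *et al.* [5] approximately recover weight matrices that are random or satisfy related spectral conditions. Lin and Xu [6] study the identifiability of related Boolean factor models.

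The numbers $-\ln\Pr(x_i=0\text{ for all }i\in S)$ form a coverage function of $S$, and such a function can be reconstructed efficiently from exact values [7]. With estimated values, the natural tool is an inclusion–exclusion formula with few terms and small coefficients. Goaoc *et al.* [8] construct formulas of quasi-polynomial size and leave polynomial size open. Our method does not need such a formula.

Population recovery is the closest work in technique. Wigderson and Yehudayoff [9] introduced partial identification, and Lemma 1 below is theirs. Lovett and Zhang [10] and De *et al.* [11] suppress distant candidates by filtering the samples, and [11] obtains polynomial time. Their filters suggested the screens of Section IV. In these works the noise is known and independent across coordinates. In bICA, the noise on one source consists of all the other sources, so it is correlated and unknown.

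Table I summarizes the comparison.

**Table I. Algorithms with guarantees**

| Work | Mixing matrix | Running time |
|---|---|---|
| [1] | Arbitrary | Exponential in $m$ |
| [2] | Bounded fan-in | Exponential in the fan-in |
| [3] | Given | Polynomial |
| [4] | Quartet-learnable | Polynomial |
| [5] | Random | Polynomial |
| **This paper** | **Arbitrary** | **Polynomial, for sparse activity** |

## III. Properties of OR Mixtures

**Intensities.** We identify a binary vector with a subset of $[m]=\{1,\dots,m\}$. The columns of $G$ are then sets $a_1,\dots,a_n$. Let $\delta_a$ be the point mass at $a$, and define convolution of signed measures by $\delta_a*\delta_b=\delta_{a\cup b}$.

For a real vector $\theta$ indexed by nonempty sets, also viewed as a measure, put

$$|\theta|=\sum_a\theta_a,\qquad P_\theta=e^{-|\theta|}\sum_{r\ge0}\frac{\theta^{*r}}{r!}.$$

Then $P_\theta*P_{\theta'}=P_{\theta+\theta'}$. We call $\theta\ge0$ an *intensity*. A *Poisson sample* of intensity $\theta$ contains each set $a$ an independent $\mathrm{Poisson}(\theta_a)$ number of times, and its union has law $P_\theta$. Thus $x\sim P_w$, where $w_{a_j}=-\ln(1-p_j)$.

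Let $\theta_S$ be the restriction of $\theta$ to the sets that meet $S$, and let $\theta^S=\theta-\theta_S$. The *load* of an intensity $\theta$ is $\max_i|\theta_{\{i\}}|$. If $Z\sim P_\theta$, then

$$\Pr(Z\cap S=\emptyset)=e^{-|\theta_S|},\quad\text{and given this event } Z\sim P_{\theta^S}.\tag{1}$$

Write $\pi_\theta(B)=\Pr(B\subseteq Z)$. This probability increases with $\theta$, and

$$\mathbb E\,\pi_{\theta'}(B\setminus Z)=\pi_{\theta+\theta'}(B).\tag{2}$$

Finally, let $\chi_B(x)=\mathbf 1[B\subseteq x]$, and let a dot denote pointwise multiplication. For every signed measure $\mu$,

$$\chi_B\cdot(\delta_a*\mu)=\delta_a*(\chi_{B\setminus a}\cdot\mu).\tag{3}$$

**Partial identification.** Let $\mathcal F$ be a family of $k$ sets, and let $d=\lfloor\log_2k\rfloor$.

**Lemma 1** ([9]). *In polynomial time one can find sets $S_b$, for $b\in\mathcal F$, of size at most $d$ with the following property. If $c\in\mathcal F$, $c\ne b$ and $c\cap S_b=b\cap S_b$, then $|S_c|>|S_b|$.*

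**Proof.** Start with all $S_b$ empty. We maintain the invariant that at most $k2^{-|S_b|}$ members agree with $b$ on $S_b$. It implies $|S_b|\le d$.

If a pair $b,c$ violates the conclusion, choose a coordinate $i$ where they differ. Among the members that agree with $b$ on $S_b$, one of $b,c$ shares its value at $i$ with at most half. Call it $e$, and replace $S_e$ by $S_b\cup\{i\}$. The invariant is preserved and $|S_e|$ increases, so there are at most $kd$ steps. ∎

Fix these sets, and define

$$I(b)=\{c\in\mathcal F:\ c\supsetneq b,\ c\cap S_b=b\cap S_b\}.$$

**Covering.** Interference can make $b$ look like a larger set $c$ by covering $c\setminus b$. The next lemma limits how often this can happen once the interference on $S_b$ is removed.

**Lemma 2.** *If $\theta$ has load at most $\Lambda$, then for every $c\in\mathcal F$,*

$$\sum_{b:\ c\in I(b)}\pi_{\theta^{S_b}}(c\setminus b)\le e^{\Lambda d}.$$

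**Proof.** Let $Z\sim P_\theta$, and let $E_b$ be the event that $Z\cap S_b=\emptyset$ and $c\setminus b\subseteq Z$. By (1), the term for $b$ is at most $e^{\Lambda d}\Pr(E_b)$. It suffices to show that these events are disjoint.

Suppose that $E_b$ and $E_{b'}$ both occur, with $b\ne b'$. Then $c\setminus b'$ misses $S_b$. Since $b'\subseteq c$, we get $b'\cap S_b=c\cap S_b=b\cap S_b$. Lemma 1 gives $|S_{b'}|>|S_b|$. The reverse inequality follows by symmetry, a contradiction. ∎

**Planting a cover.** Restricting a distribution to the sets that contain $B$ can be simulated by adding sources with signs.

**Lemma 3.** *Let $\theta$ have load at most $1/5$, and let $\sigma\in\{1,-1\}$. For every $B\subseteq[m]$ there is a signed measure $\gamma_B^{\sigma\theta}$ with*

$$\chi_B\cdot P_{\sigma\theta}=\gamma_B^{\sigma\theta}*P_{\sigma\theta}.$$

*It is the mean output of a sampler that runs in expected polynomial time and returns either nothing or one signed point mass. The latter happens with probability at most $\pi_{2\theta}(B)$.*

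**Proof.** We use induction on the size of $B$, with $\gamma_\emptyset=\delta_\emptyset$. Take $i\in B$, and put $\rho=\theta_{\{i\}}$, $t=|\rho|$ and $\theta'=\theta-\rho$.

Expand the first factor of $P_{\sigma\theta}=P_{\sigma\rho}*P_{\sigma\theta'}$. The term $r=0$ never contains $i$, so multiplication by $\chi_B$ removes it. To the other terms apply (3), the induction hypothesis, and $P_{\sigma\theta'}=P_{-\sigma\rho}*P_{\sigma\theta}$. The factors $e^{\mp\sigma t}$ cancel, and the identity holds with

$$\gamma_B^{\sigma\theta}=\sum_{r\ge1}\sum_A\frac{\sigma^r\rho^{*r}(A)}{r!}\,\delta_A*\gamma^{\sigma\theta'}_{B\setminus A}*\sum_{s\ge0}\frac{(-\sigma)^s\rho^{*s}}{s!}.$$

The sampler draws a Poisson sample of intensity $2\rho$, with size $r$ and union $A$. It stops if $r=0$, and otherwise continues with probability $e^{3t}2^{-r}\le1$. Next it draws a Poisson sample of intensity $\rho$, with size $s$, and calls itself on $(B\setminus A,\theta')$. If the call succeeds, it adds both samples to the returned set and multiplies the sign by $\sigma^r(-\sigma)^s$.

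The normalizing factors multiply to $e^{-2t}2^r\cdot e^{3t}2^{-r}\cdot e^{-t}=1$, so the mean is as displayed. The success probability is at most

$$\sum_{A\ne\emptyset}P_{2\rho}(A)\,\pi_{2\theta'}(B\setminus A)=\pi_{2\theta}(B).\qquad∎$$

## IV. Isolating One Component

In this section, we observe $a\cup Z$, where $a\in\mathcal F$ is unknown and $Z\sim P_\theta$ for a known $\theta$. We want an unbiased estimate of $\mathbf 1[a=b]$.

**A motivating example.** Let $\mathcal F$ consist of $\emptyset$ and all singletons, and let $Z$ contain each coordinate independently with probability $q$. One observation says little about $a$. Still, $(x_i-q)/(1-q)$ is unbiased for $\mathbf 1[a=\{i\}]$. Subtracting all these estimates from $1$ isolates $\emptyset$.

In a general family the subtraction is recursive. With $d$ levels and up to $k$ branches per level, it can cost $k^d$. We will follow a branch from $b$ to $c$ only when the interference covers $c\setminus b$, so that Lemma 2 controls the branching. Observations that would open too many branches are discarded, and the resulting bias is repaired exactly.

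**Theorem 2.** *Let $\theta$ be an intensity with at most $k$ nonzero entries and load at most $\Lambda\le1/5$. Put*

$$\Gamma=k\,(8e^{6\Lambda d})^{d+1}.$$

*There are randomized procedures $g_b$, for $b\in\mathcal F$, such that*

$$\mathbb E\,g_b(a\cup Z)=\mathbf 1[a=b]\qquad(a\in\mathcal F,\ Z\sim P_\theta).$$

*For every input $x\subseteq[m]$ they satisfy*

$$\sum_b|\mathbb E\,g_b(x)|\le\Gamma,\qquad \mathbb E\,g_b(x)^2\le(8d+9)\Gamma^2,$$

*and run in expected time polynomial in $m$ and $\Gamma$. They can be constructed, with failure probability $\beta$, in time polynomial in $m$, $\Gamma$ and $\log(1/\beta)$.*

We first introduce the ingredients.

**Budgets.** In order of decreasing $|S_b|$, choose numbers $K_b$ and $V_b$ with

$$1\le K_b-2\sum_{c\in I(b)}V_c\,\pi_{4\theta^{S_b}}(c\setminus b)\le2,\qquad V_b=2e^{2\Lambda d}K_b.\tag{4}$$

Let $\Sigma_j$ be the sum of the $V_b$ with $|S_b|\ge j$, so that $\Sigma_{d+1}=0$. Summing (4) and applying Lemma 2 to $4\theta$ gives

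$$\Sigma_j\le4e^{2\Lambda d}\left(k+e^{4\Lambda d}\,\Sigma_{j+1}\right).$$

Hence $k+\Sigma_j\le8e^{6\Lambda d}(k+\Sigma_{j+1})$, and

$$\sum_bV_b\le\Gamma.\tag{5}$$

To meet (4), it is enough to estimate each probability in it to within $1/(4\Gamma)$ by simulation. This is the only part of the construction that can fail.

**Transforms.** A *transform* is a randomized procedure that maps a set $x$ to a finite list of signed sets, **each containing $x$**. Its *mean* is the linear map that sends $\delta_x$ to the expected signed sum of the listed point masses.

A transform is *$\nu$-light* if, on every input, the length $\ell$ of the list satisfies $\mathbb E\ell\le1$ and $\mathbb E\ell^2\le\nu$.

We compose transforms by applying the second independently to each output of the first and multiplying signs. Means then compose. The composition of a $\nu_1$-light and a $\nu_2$-light transform is $(\nu_1+\nu_2)$-light. Indeed, given $\ell_1$ intermediate items, the final length has mean at most $\ell_1$ and second moment at most $\ell_1^2+\nu_2\ell_1$.

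For $0\le\eta\le\theta$, let $\mathrm{AND}(b,\eta)$ be the transform that samples $\gamma^{-\eta}_{b\setminus x}$ and adds the result to $x$. By (3) and Lemma 3, its mean is

$$\mu\mapsto P_\eta*\big(\chi_b\cdot(\mu*P_{-\eta})\big).$$

It therefore sends

$$\delta_a*P_\eta\ \longmapsto\ \mathbf 1[b\subseteq a]\ \delta_a*P_\eta.\tag{6}$$

It returns at most one item, and does so with probability at most $\pi_{2\eta}(b\setminus x)$.

**The isolation procedure.** Fix $b$ and $0\le\eta\le\theta$. Write $S=S_b$ and $\zeta=\eta^S$.

A *screen* is a random list of sets. For each $c\in I(b)$, it contains an independent $\mathrm{Poisson}(V_c/K_b)$ number of independent sets $c\setminus Z'$ with $Z'\sim P_{2\zeta}$. A set is *blocked* if it contains a member of the screen. Since $c\setminus Z'\subseteq x$ exactly when $c\setminus x\subseteq Z'$, the probability that $x$ is not blocked is

$$\phi(x)=e^{-\mu(x)},\qquad\mu(x)=\frac1{K_b}\sum_{c\in I(b)}V_c\,\pi_{2\zeta}(c\setminus x).\tag{7}$$

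**Algorithm 1: $\mathrm{Isolate}(b,\eta)$.** Compose the following four transforms. In each one, $x$ denotes its own input.

1. *Clean.* Continue with probability $e^{2|\eta_S|-2\Lambda d}$. Add to $x$ a Poisson sample of intensity $\eta_S$, with sign $(-1)^r$ if the sample has size $r$. Keep the result if it agrees with $b$ on $S$.
2. *Subtract.* Draw a screen, and stop if $x$ is blocked. Otherwise list $x$ with probability $1/K_b$. For each $c\in I(b)$, make a fresh $\mathrm{Poisson}(V_c/K_b)$ number of independent runs, on input $x$, of $\mathrm{AND}(c,\zeta)$ followed by $\mathrm{Isolate}(c,\zeta)$. List their outputs with signs reversed. Delete all blocked items.
3. *Repair.* Draw $J\ge0$ with $\Pr(J=j)=2^{-j-1}$, and apply the following transform $J$ times. Draw a new screen $B_1,B_2,\dots$. For each $j$, make two independent attempts to sample $\gamma^\zeta_{B_j\setminus b}$ and add it to the input. Keep a result if $B_j$ is the first member of the screen that it contains.
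4. *Restore.* Add to $x$ a sample from $P_{\eta_S}$.

**Lemma 4.** *$\mathrm{Isolate}(b,\eta)$ is an $8(d+1-|S_b|)$-light transform, and its expected running time is polynomial in $m$ and $\Gamma$. For every $a\in\mathcal F$ with $a\supseteq b$, its mean sends*

$$\delta_a*P_\eta\ \longmapsto\ V_b^{-1}\,\mathbf 1[a=b]\ \delta_b*P_\eta.$$

**Proof.** We use induction on decreasing $|S_b|$, for all $\eta$ at once. By Lemma 1, the hypothesis applies to every $c\in I(b)$. Each step only enlarges sets.

*The mean.* The signed sample in Step 1 has mean $e^{-2|\eta_S|}P_{-\eta_S}$. Since $P_\zeta$ never touches $S$, this step sends $\delta_a*P_\eta$ to

$$e^{-2\Lambda d}\,\mathbf 1[a\cap S=b\cap S]\ \delta_a*P_\zeta.$$

Only $a=b$ and $a\in I(b)$ remain.

In Step 2, every listed set contains $x$. If $x$ is blocked, then all of them would be deleted, so stopping early does not change the output. The screen is independent of the runs. The mean of the step is therefore $\phi$ times the mean of the list formed with no screen.

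By (6) and induction, the runs for $c$ subtract $K_b^{-1}\mathbf 1[a=c]\,\delta_c*P_\zeta$. Hence every $a\in I(b)$ is cancelled exactly, while $Q=\delta_b*P_\zeta$ is sent to $K_b^{-1}\phi\cdot Q$.

Let $2U$ be the mean of the transform that is repeated in Step 3. By Lemma 3, (2), (4) and $\zeta\le\theta^S$, its expected number of successful attempts is at most

$$\frac2{K_b}\sum_{c\in I(b)}V_c\,\pi_{4\zeta}(c\setminus b)\le1.\tag{8}$$

Thus $U$ has $\ell_1$ operator norm at most $1/2$, and Step 3 has mean

$$\tfrac12\sum_{j\ge0}U^j=\tfrac12(1-U)^{-1}.$$

By (3) and Lemma 3, $\gamma^\zeta_{B\setminus b}*Q=\chi_B\cdot Q$. Every blocked set has exactly one first member of the screen, so $UQ=(1-\phi)\cdot Q$. Equivalently, $(1-U)Q=\phi\cdot Q$. Step 3 therefore sends $\phi\cdot Q$ to $Q/2$.

Step 4 sends $Q$ to $\delta_b*P_\eta$. The scalar factors multiply to $e^{-2\Lambda d}/(2K_b)=V_b^{-1}$.

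*Lightness.* Steps 1 and 4 are $1$-light. Suppose the recursive calls are $\nu$-light. If $x$ is not blocked in Step 2, the number of successful AND runs is Poisson with mean at most $\mu=\mu(x)$. This is the same $\mu$ as in (7). Consequently,

$$\mathbb E\ell\le e^{-\mu}(1+\mu)\le1,\qquad\mathbb E\ell^2\le e^{-\mu}(1+3\mu+\mu^2+\mu\nu)\le2+\nu.$$

In the transform repeated in Step 3, the number of successes is compound Poisson, with jumps at most $2$ and mean at most $1$ by (8). That transform is therefore $3$-light. Since $\mathbb EJ=1$, Step 3 is $4$-light. The composition is $(\nu+8)$-light.

*Time.* Each step is applied to at most one item in expectation. By (5), the size of a screen and the number of AND runs are Poisson with mean at most $\Gamma$. The expected work outside recursive calls is thus polynomial in $m$ and $\Gamma$. The expected number of recursive calls is at most $\mu e^{-\mu}\le1$, and the recursion has at most $d+1$ levels. ∎

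**Proof of Theorem 2.** Apply $\mathrm{AND}(b,\theta)$ and then $\mathrm{Isolate}(b,\theta)$ to $x$. Let $g_b(x)$ be $V_b$ times the sum of the output signs. Unbiasedness follows from (6) and Lemma 4 by taking total masses. The composition is $(8d+9)$-light, which together with (5) gives both moment bounds. ∎

## V. Inference of the Mixing Matrix

Theorem 2 needs the interference to be known. When a new observable is added, we will know it only up to an $\ell_1$ error $\tau$ of order $1/\log N$. The direct second-order bound on the resulting bias has order $\Gamma\tau^2$, which is far too large. Instead, we evaluate the estimators on randomly enlarged inputs. In the resulting mean square norm, the nonlinear part is small compared with the linear part.

**Refining an estimate.** Fix an intensity $\bar w$, and let $Y\sim P_{\bar w}$. For a function $\alpha$ from sets to a Euclidean space, and a real vector $f$ indexed by sets, define

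$$\|\alpha\|^2=\mathbb E\,\|\alpha(Y)\|_2^2,\qquad(A_f\alpha)(z)=\sum_af_a\big(\alpha(z\cup a)-\alpha(z)\big).$$

The operators $A_f$ commute with one another.

**Lemma 5.** *Let $0\le v\le\bar w$ and $|v|\le\tau\le1$. If $\|\alpha(z)\|_2\le B$ for all $z$, then for every integer $L\ge1$,*

$$\|A_v\alpha\|\le(\tau+\sqrt{\tau L})\,\|\alpha\|+B\tau^{L/2}.$$

**Proof.** Generate $Y$ from independent Poisson samples of intensities $v$ and $\bar w-v$, and let $R$ be the size of the first. The identity $t\,\mathbb E\psi(X+1)=\mathbb E[X\psi(X)]$ for $X\sim\mathrm{Poisson}(t)$ gives

$$\sum_av_a\,\mathbb E\|\alpha(Y\cup a)\|_2^2=\mathbb E\big[R\,\|\alpha(Y)\|_2^2\big]\le L\|\alpha\|^2+B^2\,\mathbb E\big[R\,\mathbf 1[R>L]\big].$$

The last expectation equals $|v|\Pr(R\ge L)$, which is at most $\tau^{L}$. By Cauchy–Schwarz, the function $z\mapsto\sum_av_a\alpha(z\cup a)$ has norm at most $\sqrt{\tau L}\,\|\alpha\|+B\tau^{L/2}$. The remaining term, $|v|\alpha$, has norm at most $\tau\|\alpha\|$. ∎

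**Lemma 6 (Refine).** *Fix $\kappa'>0$, let $N$ be sufficiently large, and put $\tau=\kappa'/\log_2N$. Suppose we are given a family $\mathcal F$ of at most $N$ nonempty sets and an intensity $\bar w$ on $\mathcal F$ of load at most $\tau$. Suppose we can sample from $P_w$, where $w$ is an unknown point of*

$$\mathcal K=\{u:\ 0\le u\le\bar w,\ \ |\bar w-u|\le\tau\}.$$

*Then $w$ can be found to $\ell_1$ error $\xi$, with failure probability $\beta$, in time polynomial in $m$, $N$, $1/\xi$ and $1/\beta$.*

**Proof.** Apply Theorem 2 to the family $\mathcal F\cup\{\emptyset\}$ with $\theta=2\bar w$ and $\Lambda=2\tau$. Since $\Lambda d=O(\kappa')$, we have $\Gamma=N^{O(1+\kappa')}$. For $u\ge0$, define

$$F_u(z)=\big(\mathbb E\,g_b(z\cup Z)\big)_{b\in\mathcal F},\qquad Z\sim P_u.$$

Then $\|F_u(z)\|_2\le\Gamma$, and $\frac d{ds}F_{u+sf}=A_fF_{u+sf}$.

For $f\in\mathbb R^{\mathcal F}$, put $\|f\|_*=\|A_fF_{\bar w}\|$. Unbiasedness gives $\mathbb E\,(A_fF_{\bar w})(Y)=f$. Hence

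$$\|f\|_2\le\|f\|_*\le2\Gamma\|f\|_1.\tag{9}$$

*The derivative is nearly constant on $\mathcal K$.* Let $L$ be the least positive integer with $2\Gamma\sqrt N\,\tau^{L/2}\le1/100$. Then $L=O(\log N/\log\log N)$. For large $N$ it follows that $\tau+\sqrt{\tau L}\le1/20$.

Take $u=\bar w-v\in\mathcal K$ and any $f$. Put $\alpha_s=A_fF_{\bar w-sv}$ for $0\le s\le1$. Then $\alpha_s'=-A_v\alpha_s$. By (9), for all $z$,

$$\|\alpha_s(z)\|_2\le2\Gamma\|f\|_1\le2\Gamma\sqrt N\,\|f\|_*.$$

Lemma 5 therefore gives

$$\|\alpha_s'\|\le\tfrac1{20}\|\alpha_s\|+\tfrac1{100}\|f\|_*.$$

Let $D=\max_s\|\alpha_s-\alpha_0\|$. Integration yields $D\le\frac1{20}(D+\|f\|_*)+\frac1{100}\|f\|_*$. Thus

$$\|A_fF_u-A_fF_{\bar w}\|\le\tfrac1{10}\|f\|_*\qquad(u\in\mathcal K).$$

Take $f=w-u$ and integrate along the segment from $u$ to $w$, which lies in $\mathcal K$. We obtain

$$\|F_w-F_u-A_{w-u}F_{\bar w}\|\le\tfrac1{10}\|w-u\|_*.\tag{10}$$

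*The iteration.* We use the classical chord method, that is, Newton's method with a frozen derivative. Start at $u=\bar w$ and put $\xi'=\xi/(2\sqrt N)$. Given $u$, choose $u'\in\mathcal K$ that minimizes

$$\Phi(u')=\|F_w-F_u-A_{u'-u}F_{\bar w}\|^2$$

to within $\xi'^2$. Since $w$ is feasible, (10) gives

$$\|u'-w\|_*\le\sqrt{\Phi(u')}+\sqrt{\Phi(w)}\le\tfrac15\|u-w\|_*+\xi'.$$

By (9), after $O(\log(\Gamma/\xi'))$ iterations we have $\|u-w\|_*\le2\xi'$. Then $\|u-w\|_1\le\xi$.

*Implementation.* Up to an additive constant, $\Phi$ is a quadratic function of $u'-u$. Its coefficients are expectations of inner products among the vectors

$$F_{\bar w}(Y\cup a)-F_{\bar w}(Y)\quad(a\in\mathcal F),\qquad F_w(Y)-F_u(Y).$$

Given $Y$, runs of the $g_b$ provide an unbiased estimate of each vector. Only $F_w(Y)$ requires a data sample, and everything else is simulated. Using independent runs for the two factors gives unbiased estimates of the coefficients. Their second moments are polynomial in $N$, by Theorem 2.

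Chebyshev's inequality now gives any inverse polynomial accuracy with polynomially many runs. The true quadratic form dominates the identity by (9), so a sufficiently accurate estimate is convex. The polytope $\mathcal K$ has $\ell_1$ diameter at most $2\tau$. Hence solving the estimated convex quadratic program gives the required $u'$ in polynomial time. Markov's inequality converts the expected running time into a time limit, with the overrun counted as failure. ∎

**The inference algorithm.** Return to the setting of Theorem 1. For large $N$, the intensity $w$ has load at most $\lambda=2\kappa/\log_2N<1$. Put

$$\tau=2\lambda,\qquad\xi=\min\{\varepsilon/6,\ \lambda/(12N)\}.$$

The set $x\cap[h]$ has law $P_{w^{(h)}}$, where $w^{(h)}_a$ is the total intensity of the columns whose intersection with $[h]$ is the nonempty set $a$. The vector $w^{(h)}$ has load at most $\lambda$ and at most $N$ nonzero entries. Each of them is at least $1/N$.

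**Algorithm 2: incremental inference.** Start with the empty family $\mathcal F$ and the empty vector $\hat w$. For $h=1,\dots,m$:

1. Set $\bar w_a=\hat w_a+6\xi$ for $a\in\mathcal F$.
2. Run Refine with accuracy $\xi$ on samples of $x\cap[h-1]$. Call the result $\hat t$.
3. Run it again on fresh samples that have $x_h=0$. Call the result $\hat u$.
4. Estimate $-\ln\Pr(x_h=0)$ to within $\xi$. Call the result $\hat\lambda_h$.
5. For each $a\in\mathcal F$, assign $\hat u_a$ to $a$ and $\hat t_a-\hat u_a$ to $a\cup\{h\}$. Assign $\hat\lambda_h-\sum_a(\hat t_a-\hat u_a)$ to $\{h\}$.
6. Discard entries below $1/(2N)$. The remaining sets and values form the new $\mathcal F$ and $\hat w$.

Output the sets $a\in\mathcal F$ as columns, with probabilities $1-e^{-\hat w_a}$.

**Proof of Theorem 1.** Give each estimation failure probability $1/(400m)$, and suppose that all of them succeed. We claim that after round $h$, the family $\mathcal F$ is the support of $w^{(h)}$ and $\|\hat w-w^{(h)}\|_1\le6\xi$. This is trivial for $h=0$.

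Assume the claim for $h-1$. Then $\bar w\ge w^{(h-1)}$ and

$$|\bar w-w^{(h-1)}|\le6\xi(N+1)\le\lambda.$$

In particular, $\bar w$ has load at most $\tau$.

By (1), the samples in Step 3 have law $P_u$, where $u_a=w^{(h)}_a$ for $a\in\mathcal F$. Moreover,

$$w^{(h-1)}_a-u_a=w^{(h)}_{a\cup\{h\}}\ge0,$$

and these differences sum to at most $\lambda$. Both $w^{(h-1)}$ and $u$ therefore lie in $\mathcal K$, so Lemma 6 applies to both calls with $\kappa'=4\kappa$.

With exact inputs, Step 5 would produce $w^{(h)}$. Its three groups of entries have $\ell_1$ errors at most $\xi$, $2\xi$ and $3\xi$. Since $6\xi<1/(2N)$, Step 6 removes precisely the entries whose true value is zero. This proves the claim. The error does not accumulate, because each round estimates all weights afresh.

At $h=m$ the support is the set of columns of $G$. The error in each $p_j$ is at most $6\xi\le\varepsilon$. There are $2m$ calls to Refine, and the event $x_h=0$ has probability at least $e^{-\lambda}>1/3$. With the remaining failure probability $1/400$, polynomially many samples supply all the conditional samples. The total time and sample size are polynomial in $m$, $N$ and $1/\varepsilon$. ∎

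## VI. Limits of Inference

Identifiability holds for all source probabilities below one. Efficient inference does not, as a standard parity construction shows.

**Theorem 3.** *Let $m\ge2$, $N=2^m$ and $\lambda\ge1$. There are two OR mixtures with different sets of columns, both satisfying $n\le N$, $p_j\ge1/N$ and $\Pr(x_i=0)=e^{-\lambda-1/2}$, such that distinguishing them with probability $2/3$ takes $\Omega(N^{\lambda/\ln2-1})$ samples.*

**Proof.** Give every singleton intensity $\lambda$. In the first model, add intensity $2/N$ to every nonempty set of even size. In the second, add it to every set of odd size. The stated conditions hold.

If $S\ne[m]$, equally many even and odd sets meet $S$. By (1), the models agree on $\Pr(x\cap S=\emptyset)$. For $S=[m]$, both probabilities are at most $e^{-\lambda m}$. By inclusion–exclusion, the probabilities of each outcome differ by at most $e^{-\lambda m}$. The total variation distance is thus at most $2^me^{-\lambda m}=N^{1-\lambda/\ln2}$, and it grows at most linearly in the number of samples. ∎

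Hence no polynomial bound is possible when $\Pr(x_i=0)$ may tend to zero.

## VII. Conclusion

In this paper, we gave a polynomial-time algorithm for bICA that applies to every mixing matrix when the observables are on with probability $O(1/\log N)$. In this regime, the identifiability theorem of [1] has an efficient counterpart. We have not optimized the exponent, and we make no claim of practical speed.

The activity bound is used in two essential places. It keeps the factor $e^{6\Lambda d}$ in Theorem 2 constant, and it makes $\tau L$ small in Lemma 6. Extending the algorithm to constant activity, and to noise that turns ones into zeros, is left for future work.
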